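# How far back must a Razumikhin function look? Sharp delay bounds for distributed optimization with disturbances under a directed network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yu, Huang and Jiang used a quadratic Razumikhin function to bound the delay tolerated by an internal-model optimization protocol. Their bound has order $\beta^{-4}$ in the consensus gain $\beta$. We determine how far this method can go. Let $k$ be the integral gain, $1\le k\le\beta$, and let the Razumikhin condition look back over $r\ge2$ delay intervals. On strongly connected weight-balanced digraphs of degree at most two, and under gain conditions of the same form as theirs, one quadratic function certifies a delay of order $\beta^{-1}(k/\beta^2)^{1/(2^r-2)}$. For every large $\beta$ we construct such a digraph on which this order is optimal among all quadratic functions that are nonincreasing without delay and serve a nondegenerate range of cost curvatures. The constants do not depend on $r$. On this digraph the true delay margin has order $1/\beta$. A look-back of $\log_2\log\beta+O(1)$ intervals is necessary and sufficient to certify that order, even if the function is tailored to the costs.

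**Keywords:** distributed optimization, directed network, internal model principle, Lyapunov–Razumikhin theory, delay margin.

## 1 Introduction

In distributed optimization, agents that each know one cost function must agree on the minimizer of the sum. The proportional–integral algorithm of [8] achieves this on weight-balanced digraphs. Internal models were added in [11] to reject disturbances generated by an exosystem.

Communication delays have been handled in several ways. Conditions in the form of linear matrix inequalities (LMIs) were given in [13], and the protocol was redesigned by passivity in [7]. For consensus without costs on undirected graphs, exact margins under a common delay appear in [1]. The closest work is that of Xu, Yu, Huang and Jiang [12], who treat delays and disturbances together on a digraph. To avoid large LMIs, they use a quadratic Razumikhin function on a window of two delay intervals. Their explicit bound is $O(\beta^{-4})$ for a fixed network and integral gain. This is restrictive because they also need $\beta$ to exceed a multiple of the inverse algebraic connectivity.

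Razumikhin conditions are known to be conservative [3, 5], and one source of loss, the model transformation, was analyzed in [4]. It is also known that using more information about solutions reduces the loss. Necessary and sufficient Razumikhin-type conditions were obtained for difference equations in [2] and, with the help of functionals, for linear delay systems in [10]. We know of no result that quantifies the loss of the best quadratic function on a network in terms of the window length. We provide one for the protocol of [12]. The contributions are as follows.

1. Under the gain conditions (4), a window of $r$ intervals certifies a delay of order $\beta^{-1}(k/\beta^2)^{1/(2^r-2)}$ at bounded degree (Theorem 1). For fixed $k$ this is $\beta^{-2}$ with the window of [12], and it reaches $\beta^{-1}$ with longer windows.
2. For $1\le k\le\beta$ and large $\beta$, an explicit network shows that no quadratic function common to a nondegenerate class of costs does better, for any $r$ (Theorem 2). The function may depend on the network and the gains, and may couple all agents.
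3. On that network, the shortest window that certifies the true order $1/\beta$ has $\log_2\log\beta+O(1)$ intervals (Corollary 2).

Section 2 contains preliminaries, including the precise meaning of "certifies". Section 3 proves the results, Section 4 gives an example, and Section 5 concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$. When a positive definite form is under discussion, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote its norm and inner product. We write $\Pi=I_N-1_N1_N^T/N$ and omit Kronecker products with identity matrices.

## 2 Preliminaries

### 2.1 Algebraic graph theory

Consider a weight-balanced digraph on $N$ nodes with weights $a_{ij}\ge0$ and Laplacian $L$. Let $d=\max_i\sum_ja_{ij}$, and let $\lambda_2\le 2d$ be the second smallest eigenvalue of $(L+L^T)/2$. The following estimates are standard; compare [9].

**Lemma 1.** *For all $x$, one has $\lambda_2\|\Pi x\|^2\le x^TLx$ and $\|L^Tx\|^2\le2d\,x^TLx$.*

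*Proof.* The first is the definition of $\lambda_2$. By balance, $(L^Tx)_j=\sum_ia_{ij}(x_j-x_i)$ and $2x^TLx=\sum_{i,j}a_{ij}\|x_i-x_j\|^2$. The second now follows from the Cauchy–Schwarz inequality. ∎

### 2.2 Definitions and lemmas

Consider a system $\dot\varepsilon(t)=F(\varepsilon(t),\varepsilon(t-\tau(t)))$, $t\ge0$. The delay is measurable with values in $[0,\bar\tau]$, and the initial function on $[-\bar\tau,0]$ is any continuous function.

**Definition 1.** Let $r\ge2$ be an integer. A positive definite quadratic form $V$ *certifies $\bar\tau>0$ with horizon $r$* if the following hold.

- (R1) $V$ is nonincreasing along solutions with $\tau\equiv0$.
- (R2) Along every solution, $\dot V\le0$ at almost every $t\ge(r-1)\bar\tau$ such that $V(\varepsilon(\theta))\le V(\varepsilon(t))$ for all $\theta\in[t-r\bar\tau,t]$.

**Remark 1.** Condition (R2) permits any use of the equation on the last $r-1$ delay intervals. The argument of [12] applies the Leibniz–Newton formula on one interval, so it has $r=2$. An argument that also uses the equation on the oldest interval is covered by horizon $r+1$. Condition (R1) is automatic if the same $V$ satisfies (R2) for all smaller bounds. Indeed, a delay-free solution with $\dot V>0$ would violate (R2) on a short window.

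**Lemma 2.** *Let $W$ be continuous on $[-\bar\tau,\infty)$ and locally absolutely continuous on $[t_0,\infty)$. Put $\overline W(t)=\max_{\theta\le t}W(\theta)$. If $\dot W\le0$ at almost every $t\ge t_0$ with $W(t)=\overline W(t)$, then $W(t)\le\overline W(t_0)$ for all $t$.*

*Proof.* The function $\overline W$ is locally absolutely continuous on $[t_0,\infty)$. Its derivative is zero where $W<\overline W$, and equals $\dot W$ almost everywhere on the remaining set. ∎

**Lemma 3.** *Let $G$ be a $q\times q$ matrix with spectral radius $\varrho$. Suppose that $\operatorname{Re}\langle G\xi,\xi\rangle\le0$ for all $\xi$ in some inner product. Then*
$$\operatorname{Re}\langle G\xi,\xi\rangle\ge(\operatorname{Re}\operatorname{tr}G)|\xi|^2,\qquad |G\xi|\le2q\varrho|\xi|.$$

*Proof.* The Hermitian part of $G$ is negative semidefinite, so each of its eigenvalues is at least its trace. For the second claim, make $G$ triangular in an orthonormal basis. The $2\times2$ principal minors of the Hermitian part give $|g_{ij}|^2\le4\operatorname{Re}g_{ii}\operatorname{Re}g_{jj}\le4\varrho^2$ for $i<j$. ∎

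### 2.3 Problem formulation

Agent $i$ obeys $\dot x_i=u_i+\Psi q_i$, where $x_i\in\mathbb R^n$ and $\dot q_i=\Phi q_i$. As in [12], $\Phi$ is an $s\times s$ companion matrix with distinct imaginary eigenvalues, $\Psi=[1,0,\dots,0]$, and $P$ is chosen so that $H=\Phi+P\Psi$ is Hurwitz. Write $x_\tau=x(t-\tau(t))$. The protocol, with the edge weights of [12, (8)–(10)], is
$$\dot w=kLx_\tau,\qquad \dot\eta=H\eta+Pu,\qquad u=-\alpha\nabla f(x)-w-\Psi\eta-\beta Lx_\tau,\tag{1}$$
where $\sum_iw_i(0)=0$.

**Assumption 1.** The digraph is strongly connected and weight-balanced.

**Assumption 2.** Each cost $f_i$ is $m$-strongly convex, $m>0$, with an $l$-Lipschitz gradient.

Let $x^*$ be the optimal consensus state, $w^*=-\alpha\nabla f(x^*)$, and $\kappa=k/\beta$. From now on $x$ denotes the error $x-x^*$. Put
$$z=\eta-q-Px,\qquad \omega=w-w^*+\kappa\Pi x,\qquad g(x)=\nabla f(x^*+x)-\nabla f(x^*).$$
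The state $\varepsilon=(x,z,\omega)$, with $\Pi\omega=\omega$, is an invertible linear function of the error state of [12]. Substitution in (1) gives
$$\dot x=y-\omega-\beta Lx_\tau,\qquad \dot z=Hz+HPx,\qquad \dot\omega=\kappa(\Pi y-\omega),\tag{2}$$
where
$$y=-\alpha g(x)-\Psi(z+Px)+\kappa\Pi x.\tag{3}$$

Let $U>0$ solve $UH+H^TU=-2I$. Set $a=\alpha l+\|\Psi P\|+1$, $\sigma=2a^2+6$ and $\mu=2\sigma$.

**Assumption 3.** The gains satisfy
$$\alpha m\ge\|\Psi P\|+\tfrac12(1+\|UHP\|)^2+2,\qquad \beta\lambda_2\ge\mu,\qquad 0<k\le\beta.\tag{4}$$

**Remark 2.** As in [12], $\alpha$ must dominate the internal model and $\beta\lambda_2$ must be bounded below. The constants differ, and we do not claim that the conditions of [12] imply (4).

Throughout, $\alpha,m,l,\Phi,P$ are fixed and satisfy the first inequality in (4). The positive constants $C,C_j,c_j,\beta_0,\kappa_0$, and those implied by $O(\cdot)$, depend only on these data. In particular, they do not depend on the network, $\beta$, $k$, $r$ or $V$. The value of $C$ may change between lines.

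## 3 Main results

### 3.1 Delay bounds certified with horizon $r$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and put $\Theta=\beta^2d/k$. There is $c_0>0$ such that, for every $r\ge2$, the form*
$$V(\varepsilon)=\sigma\big(\|x\|^2+z^TUz\big)+\kappa^{-1}\|\omega\|^2$$
*certifies with horizon $r$ every*
$$\bar\tau\le\frac{c_0}{\beta d}\,\Theta^{-1/(2^r-2)}.\tag{5}$$
*For these delays, all agents converge exponentially to the optimum.*

*Proof.* **Step 1: no delay.** By (3), (4) and Young's inequality,
$$x^Ty+z^TU(Hz+HPx)\le-\|x\|^2-\tfrac12\|z\|^2.\tag{6}$$
Since $\|y\|\le a\|x\|+\|z\|$ and $\Pi\omega=\omega$, we also have
$$\omega^Ty\le\tfrac14\|\omega\|^2+2a^2\|x\|^2+2\|z\|^2,\qquad -\sigma x^T\omega\le\tfrac14\|\omega\|^2+\sigma^2\|\Pi x\|^2.$$
Lemma 1 and (4) give $\sigma^2\|\Pi x\|^2\le\frac12\sigma\beta x^TLx$. Thus the right-hand side $F$ of (2) satisfies
$$\langle\varepsilon,F(\varepsilon,\varepsilon)\rangle\le-\tfrac12E(\varepsilon),\qquad E(\varepsilon)=\|\varepsilon\|^2+\beta x^TLx.\tag{7}$$
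This proves (R1). Note also that $V\le CE/\kappa$, $\|\varepsilon\|\le C|\varepsilon|$ and $\beta d\ge1$.

**Step 2: past velocities.** Fix $t\ge(r-1)\bar\tau$ at which (2) holds. Write $\varepsilon_0=\varepsilon(t)$ and $E=E(\varepsilon_0)$. We may assume $E>0$. Let
$$D_j=\max\{|\varepsilon(\theta)-\varepsilon_0|:\ t-j\bar\tau\le\theta\le t\}.$$
For $j<r$ and $\theta\in[t-j\bar\tau,t]$, consider $\langle\varepsilon_0,\dot\varepsilon(\theta)-F(\varepsilon_0,\varepsilon_0)\rangle$. The undelayed terms contribute at most $C\sqrt E\,D_j$, because the weight $\kappa^{-1}$ cancels the factor $\kappa$ in $\dot\omega$. By Lemma 1, the delayed term contributes at most
$$C\beta\|L^Tx(t)\|D_{j+1}\le C\sqrt{\beta dE}\,D_{j+1}.$$
Hence, with $\Gamma=C\sqrt{\beta d}$, for almost every such $\theta$,
$$\langle\varepsilon_0,\dot\varepsilon(\theta)\rangle\le-\tfrac12E+\Gamma\sqrt E\,D_{j+1}.\tag{8}$$
At $\theta=t$, the same estimate holds with $D_1$ in place of $D_{j+1}$.

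**Step 3: one square root for each interval.** Let $1\le p\le2$, and suppose that $V(\varepsilon(\theta))\le pV(\varepsilon_0)$ on $[t-r\bar\tau,t]$. Insert (8) in the identity
$$|\varepsilon(\theta)-\varepsilon_0|^2=V(\varepsilon(\theta))-V(\varepsilon_0)+2\int_\theta^t\langle\varepsilon_0,\dot\varepsilon\rangle.$$
For $Y_j=\Gamma D_j/\sqrt E$ this yields
$$Y_j^2\le C(p-1)\Theta+2j\bar\tau\Gamma^2Y_{j+1}\quad(1\le j<r).\tag{9}$$
Also $D_r\le3|\varepsilon_0|$, so $Y_r\le C\sqrt\Theta$. For $p=1$, iterate (9) and use $\prod_jj^{2^{-j}}\le2$ to obtain
$$Y_1\le2(2\bar\tau\Gamma^2)^{1-2^{1-r}}(C\sqrt\Theta)^{2^{1-r}}.$$
Under (5) the powers of $\Theta$ cancel. For small $c_0$, the right-hand side is then at most $C\sqrt{c_0}\le1/8$, uniformly in $r$.

The bound produced by (9) is continuous in $p$. Thus $Y_1\le1/4$ for some $p>1$ that does not depend on the solution. Now (8) at $\theta=t$ gives
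$$\dot V\le-E/2\le-\kappa V/C,$$
which proves (R2). Finally, choose $0<\nu\le\min\{\kappa/C,(\log p)/(r\bar\tau)\}$. Lemma 2 applies to $e^{\nu t}V(\varepsilon(t))$ and gives exponential convergence. ∎

**Corollary 1.** *Under Assumptions 1–3, protocol (1) converges exponentially whenever $\bar\tau<c_0/(\beta d)$. The same holds for the aperiodic sampled-data version, with $x_\tau=x(t_j)$ on $[t_j,t_{j+1})$, if all sampling intervals are at most such a $\bar\tau$.*

*Proof.* Take $r$ large in (5). For sampled data, put $\tau(t)=t-t_j$. ∎

### 3.2 A network on which the bounds are optimal

For large $\beta$, let $M$ be the largest even integer with $1-\cos(2\pi/M)\ge\mu/\beta$. Then $M$ has order $\sqrt\beta$. Take $M$ directed cycles of length $M$ with unit weights. Join corresponding nodes of different cycles, in both directions, with weight $\mu/(\beta M)$. Call this digraph $\mathcal G_\beta$.

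It satisfies Assumption 1, with $1\le d\le2$ and $\beta\lambda_2=\mu$. Each of the numbers
$$\lambda=1-e^{2\pi\mathrm ij/M}+\mu/\beta,\qquad 0\le j<M,\tag{10}$$
is an eigenvalue of $L$. Its eigenspace is orthogonal to $1_N$ and has dimension at least $M-1$. For $j\ne0$,
$$\operatorname{Re}\lambda\le2\big(1-\cos(2\pi j/M)\big)\le|\lambda|^2.\tag{11}$$

By *curvature $c$* we mean the identical costs $f_i(x)=c\|x\|^2/2$, where $c\in[m,l]$.

**Theorem 2.** *There are $\beta_0$ and $C$ such that the following hold on $\mathcal G_\beta$ for all $\beta\ge\beta_0$, $1\le k\le\beta$ and $r\ge2$.*

*(i) If $m<l$ and one form $V$ certifies $\bar\tau$ with horizon $r$ for each of the curvatures $m$, $(m+l)/2$ and $l$, then*
$$\bar\tau\le C\beta^{-1}(k/\beta^2)^{1/(2^r-2)}.$$

*(ii) If a form $V$ certifies $\bar\tau$ with horizon $r$ for a single curvature, then*
$$\bar\tau\le C\beta^{-1-1/(2^r-2)}.$$

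*(iii) For every curvature, the constant delay $1/\beta$ produces an unbounded solution.*

For (i) and (ii) we superpose $r$ solutions that are orthogonal with respect to $V$. They rise one after another, the slowest and largest first. Until a solution has risen, its absence leaves room below the final value of $V$. The faster solutions use this room for the excursions that drive their own rise one delay later. The fastest one finally pushes $V$ to a new maximum after the window has passed.

**Reduction to modes, and proof of (iii).** It suffices to use one coordinate of $\mathbb R^n$, so let $n=1$. In case (i), solutions are taken with curvature $c=(m+l)/2$. Use a constant delay $\tau$ as the unit of time, and let the initial interval be $[0,1]$.

If $Lu=\lambda u$ with $\lambda$ as in (10), then $\operatorname{Re}(u\otimes\xi)$ solves (2) provided that $\xi=(x,z,\omega)\in\mathbb C^{s+2}$ solves
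$$\dot\xi(t)=\tau A\xi(t)-h\,\mathbf e\,x(t-1),\qquad h=\beta\tau\lambda,\quad \mathbf e=(1,0,0).\tag{12}$$
Here $A$ collects the undelayed terms of (2), and $\|A\|\le C$.

Take $\tau=1/\beta$ and $\lambda=2+\mu/\beta$. As $\beta\to\infty$, the characteristic function of (12) tends locally uniformly to $\nu^{s+1}(\nu+2e^{-\nu})$, uniformly in $k$ and $c$. The limit has a zero with $\operatorname{Re}\nu>0$ because $2>\pi/2$; see [5]. Rouché's theorem proves (iii).

**Choice of scales.** Now let $V$ be as in (i) or (ii), and take $\tau=\bar\tau$. By (iii) and Lemma 2,
$$\delta:=\beta\tau<1.$$
Put $\Theta_*=\beta^2/k$ in case (i) and $\Theta_*=\beta$ in case (ii). For $1\le i\le r$, define
$$S_i=r-i+1-2^{1-i},\qquad T_i=r-i+1-2^{-i}.$$
For $i<r$, the $i$th solution will rise during $[S_i,T_i]$. Observe that $S_{i+1}=T_i-1$ and $T_{i+1}<S_i$. We first construct the slowest solution.

**Lemma 4.** *If $r\tau\le1$, there is a solution $\varepsilon_r$, lying in a real subspace of dimension at most $s+2$, such that $W_r=V(\varepsilon_r)$ satisfies*
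$$W_r=0\ \text{ on }[0,S_r],\qquad W_r\le1\ \text{ on }[0,1],\qquad |W_r-1|\le\vartheta\ \text{ on }[1,r+1],$$
*where $\vartheta=C_1r^2\delta/\Theta_*$.*

*Proof.* We use an initial function that vanishes on $[0,S_r]$ and grows linearly to a vector with $V=1$ at time $1$.

First choose this vector with all $x_i$ equal, all $z_i$ equal, and $\omega=0$. The delayed term vanishes on this subspace. By (R1) and Lemma 3, $-C\tau\le\dot W_r\le0$ for $t>1$. This settles case (ii). It also settles case (i) when $\kappa\ge\kappa_0$, since there $\delta/\Theta_*=\tau\kappa$.

For case (i) with small $\kappa$, use a real eigenvector $u$ with $\lambda=\mu/\beta$. The delay-free matrix of (12) for curvature $c'$ is $\tau G_{c'}$, where $\|G_{c'}\|\le C$ and
$$G_{c'}-G_c=-\alpha(c'-c)\,\tilde{\mathbf e}\,\mathbf e^T,\qquad \tilde{\mathbf e}=(1,0,\kappa).\tag{13}$$
At $\kappa=0$, the last row of $G_c$ vanishes and its $(x,z)$-block is Hurwitz by (6). Hence zero is a simple eigenvalue, with eigenvector $v=(1,-P,-\alpha c-\mu)$.

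The pair $(H,HP)$ is controllable. Otherwise a left eigenvector of $H$ would annihilate $P$, and $H$ and $\Phi$ would share an eigenvalue. Therefore, at $\kappa=0$, the vectors
$$v,\ \tilde{\mathbf e},\ G_c\tilde{\mathbf e},\ \dots,\ G_c^s\tilde{\mathbf e}\tag{14}$$
form a basis. For $\kappa\le\kappa_0$, the simple eigenvalue becomes a real number $\nu=O(\kappa)$, with an eigenvector $v$ whose first entry is $1$. By continuity, the matrix with columns (14) has a uniformly bounded inverse.

Put $|\xi|^2=V(u\otimes\xi)$, and scale $u$ so that $|v|=1$. By (R1) and Lemma 3, $G_m$, $G_c$ and $G_l$ have operator norm at most $C$ in this norm. Applying (13) to $v$ gives $|\tilde{\mathbf e}|\le C$. The basis (14) then gives $|\xi|\le C\|\xi\|$ for all $\xi$. Moreover, for $c'=m$ and $c'=l$,
$$0\ge\langle G_{c'}v,v\rangle=\nu-\alpha(c'-c)\langle\tilde{\mathbf e},v\rangle.$$
The two values of $c'-c$ have opposite signs. Hence $\langle\tilde{\mathbf e},v\rangle=O(\kappa)$, and so $\langle\mathbf e,v\rangle=O(\kappa)$.

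Let the initial function end at $v$. Since $h=\mu\tau$, equation (12) gives $\xi=v+O(r\tau)$ on $[1,r+1]$. There,
$$\dot W_r=2\tau\langle G_c\xi,\xi\rangle-2\mu\tau\big(x(t-1)-x(t)\big)\langle\mathbf e,\xi\rangle=O\big(\tau(\kappa+r\tau)\big).$$
As $\tau\le1/\beta\le\kappa$, integration proves the claim. ∎

Let $K$ be a large constant depending only on the fixed data. In the rest of the construction, $C$ does not depend on $K$. Define $K_i=4^iK$ and
$$\rho_1=\delta/K,\quad \rho_{i+1}=\rho_i^2/K_i^3,\qquad b_1=1,\quad b_{i+1}=K_ib_i/\rho_i.$$
These are the speeds and amplitudes of the solutions. They satisfy
$$i\rho_i\le1/K,\qquad \rho_{i+1}b_{i+1}^2=b_i^2/K_i,\qquad \rho_{i+1}b_{i+1}=\rho_ib_i/K_i^2.\tag{15}$$
We shall derive a contradiction from the hypothesis
$$e^{2r}\tau\le\rho_r,\qquad \vartheta\delta\le\rho_r^2.\tag{16}$$

**Orthogonal modes.** For $i<r$, (16) gives $\tau\le\rho_i^2/K^3$. Hence $(K^3/\beta)^{1/2}\le\rho_i/\delta\le1$. For $1\le j\le M/2$, the moduli of the numbers (10) run from $O(1/M)$ to at least $2$ in steps of at most $2\pi/M$. We can therefore choose an eigenvalue whose parameter $h_i=\delta\lambda$ satisfies
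$$\rho_i/2\le|h_i|\le\rho_i,\qquad \tau\le|h_i|^2,\qquad 0\le\operatorname{Re}h_i\le|h_i|^2/\delta.\tag{17}$$
The last inequality is (11).

Let $\mathcal B$ be the complex bilinear extension of the inner product of $V$. For $i=r-1,\dots,1$ in turn, choose a nonzero vector $u_i$ in the corresponding eigenspace with two properties:

- $\mathcal B$ vanishes identically on $u_i\otimes\mathbb C^{s+2}$;
- this space is $\mathcal B$-orthogonal to the subspace of Lemma 4 and to the real and imaginary parts of the spaces already chosen.

These are at most $3r(s+2)^2$ homogeneous polynomial equations in $u_i$. By (16), $\beta=\delta/\tau\ge Ke^{2r}$, so $M-1$ exceeds their number when $K$ is large. Fewer than $q$ homogeneous equations of positive degree in $\mathbb C^q$ have a nonzero common solution [6, Section I.7]. Thus $u_i$ exists.

The real parts of the chosen spaces are mutually $V$-orthogonal. On each of them,
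$$|\xi|^2:=V\big(\operatorname{Re}(u_i\otimes\xi)\big)=\tfrac12\mathcal B\big(u_i\otimes\xi,\overline{u_i\otimes\xi}\big)$$
defines a Hermitian norm. Scale $u_i$ so that $|\mathbf e|=1$.

**Rise profiles.** Let $\psi$ be a smooth function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, is strictly increasing in between, and satisfies $|\psi^{(j)}|\le C^j(j!)^2$. The normalized integral of $\exp(-1/t-1/(1-t))$ is a standard example. Define
$$\chi_i(t)=\psi\big(2^i(t-S_i)\big)\qquad(2\le i<r),$$
$$\chi_1(t)=\psi(\theta-1)-\frac{\bar h_1}{|h_1|}\,\psi(\theta)\big(1-\psi(\theta)\big),\qquad \theta=4(t-S_1).$$
Each $\chi_i$ equals $0$ up to $S_i$ and equals $1$ from $T_i$ on. It has modulus less than $1$ before $T_i$, and $|\chi_i^{(j)}|\le(C2^i)^j(j!)^2$.

**Lemma 5.** *Assume (16). For each $i<r$ there is a solution $\xi_i$ of (12), with $h=h_i$, such that $W_i=|\xi_i|^2$ has the following properties.*

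*(a) If $1\le j\le r-i$ and $\max\{0,T_i-j-1\}\le t\le T_i$, then $b_i|\xi_i(t)|\le(C/K)^jb_{i+j}$.*

*(b) On $[T_i-1,r+1]$, one has $|\xi_i(t)-\chi_i(t)\mathbf e|\le|h|\,(K^{-1}+C|t-T_i|)$.*

*(c) On $[T_i,r+1]$, one has $\dot W_i\ge-2\operatorname{Re}\big(h\chi_i(t-1)\big)-Ci|h|^2$.*

*Proof.* **Step 1: the scalar equation.** On $[0,T_i]$ put
$$x^0(t)=\sum_{j=0}^{r-i}(-h)^{-j}\chi_i^{(j)}(t+j).$$
For $j\ge1$, the $j$th term is supported in $[S_i-j,T_i-j]$. The last term is supported in $[0,1)$, and $\chi_i(t-1)=0$ for $t\le T_i$. Termwise differentiation therefore gives
$$\dot x^0(t)=-hx^0(t-1)\qquad(1\le t\le T_i).$$
Continue $x^0$ to $r+1$ by this equation. Since $r+1-T_i\le2i$ and $i|h|\le1/K$,
$$|x^0(t)-\chi_i(t)|\le2|h||t-T_i|\quad\text{on }[T_i-1,r+1].\tag{18}$$
On the interval in (a), only terms of order at most $j$ occur, and their supports are disjoint. Using $(j!)^2\le\prod_{q<j}4^q$, we get on that interval
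$$|x^0|\le\prod_{q=0}^{j-1}\frac{C4^{i+q}}{|h|}\le\Big(\frac CK\Big)^j\frac{b_{i+j}}{b_i}.\tag{19}$$
In particular, $|x^0|\le b_r/b_i$ on $[0,r+1]$.

**Step 2: the full equation.** Write $\xi=(x,\zeta)$ and partition $A$ accordingly. For a continuous function $x$ on $[0,r+1]$, define
$$\zeta(t)=\int_{T_i}^t\varphi(t-\theta)x(\theta)\,d\theta,\qquad \varphi(t)=\tau e^{\tau A_{22}t}A_{21}.\tag{20}$$
Let $\mathcal Tx$ vanish on $[0,1]$ and satisfy, for $t\ge1$,
$$(\mathcal Tx)'(t)=-h(\mathcal Tx)(t-1)+\tau\big(A_{11}x(t)+A_{12}\zeta(t)\big).$$
By Gronwall's inequality and (16), the linear operator $\mathcal T$ has norm at most $C\tau e^{2r}\le C\rho_r\le1/2$ in the supremum norm. Thus $x=(I-\mathcal T)^{-1}x^0$, together with (20), solves (12). By (15),
$$\sup|x-x^0|\le C\rho_rb_r/b_i\le C\rho_i/K^2\le|h|/K.\tag{21}$$

**Step 3: estimates in the norm of $V$.** This norm may be badly conditioned, so Euclidean bounds on $\zeta$ do not suffice. Let $G=\tau A-h\mathbf e\mathbf e^T$. By (R1), Lemma 3 and (17),
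$$|G\xi|\le C|h||\xi|,\qquad \operatorname{Re}\langle G\xi,\xi\rangle\ge-(\operatorname{Re}h+C|h|^2)|\xi|^2.\tag{22}$$
Identify $\varphi$ with $(0,\varphi)$ and $\zeta$ with $(0,\zeta)$. Then
$$\varphi(0)=G\mathbf e+(h-\tau A_{11})\mathbf e,\qquad \dot\varphi=G\varphi-\tau(A_{12}\varphi)\mathbf e.$$
For $|t|\le r+1$, the scalar $\tau A_{12}\varphi$ is $O(\tau^2)$. Gronwall's inequality gives $|\varphi(t)|\le C|h|e^{C|h||t|}$. Therefore
$$|\zeta(t)|\le C|h|e^{C|h||t-T_i|}\Big|\int_{T_i}^t|x(\theta)|\,d\theta\Big|.$$
Combined with (19) and (21), this proves (a). Combined with (18) and (21), it proves (b).

On $[T_i,r+1]$ we now have $|\xi-\mathbf e|\le Ci|h|$, $x(t)=1+O(i|h|)$ and $x(t-1)=\chi_i(t-1)+O(i|h|)$. Moreover,
$$\dot W_i=2\operatorname{Re}\langle G\xi,\xi\rangle-2\operatorname{Re}\big[h\big(x(t-1)-x(t)\big)\langle\mathbf e,\xi\rangle\big].$$
By (22), the first term is at least $-2\operatorname{Re}h-Ci|h|^2$. The second equals $2\operatorname{Re}h-2\operatorname{Re}(h\chi_i(t-1))+O(i|h|^2)$. Their sum gives (c). ∎

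*Proof of Theorem 2(i) and (ii).* Assume (16), and form the solution
$$\varepsilon=b_r\varepsilon_r+\sum_{i<r}b_i\operatorname{Re}(u_i\otimes\xi_i).$$
By orthogonality, $V(\varepsilon)=\sum_{i\le r}b_i^2W_i$. Put
$$t^*=r+\tfrac14,\qquad \Delta_i(t)=b_i^2\big(W_i(t^*)-W_i(t)\big).$$
We claim that $\sum_i\Delta_i(t)>0$ for every $t\in[0,r]$.

*Solutions that have already risen.* For $2\le j<r$, the profile $\chi_j$ takes values in $[0,1]$. Lemma 5(c) and (17) give
$$\Delta_j(t)\ge-Cj^2\rho_j^2b_j^2/\delta\qquad(T_j\le t\le r).$$
Lemma 4 and (16) give $\Delta_r(t)\ge-2\rho_r^2b_r^2/\delta$ on all of $[0,r]$. By (15), the sum of all these losses is at most
$$C\rho_1/K.\tag{23}$$

*Case 1: $S_1\le t\le r$.* On $[T_1,t^*]$, the function $-2\operatorname{Re}(h_1\chi_1(\cdot-1))$ is nonnegative and vanishes before time $r$. Its integral is $2\gamma|h_1|$, where $\gamma=\frac14\int_0^1\psi(1-\psi)>0$. Lemma 5(c) gives
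$$\Delta_1(t)\ge2\gamma|h_1|-C|h_1|^2\qquad(T_1\le t\le r).$$
For $t\in[S_1,T_1]$, use Lemma 5(b). If $C(T_1-t)\le\gamma/8$, then $|\xi_1(t)|\le1+|h_1|(K^{-1}+\gamma/8)$. For the other values of $t$, $|\chi_1(t)|$ is bounded away from $1$, so $|\xi_1(t)|\le1$ when $K$ is large. Also $|\xi_1(T_1)|\ge1-|h_1|/K$. Hence $W_1(t)-W_1(T_1)\le\gamma|h_1|/2$ for large $K$.

It follows that $\Delta_1\ge\gamma|h_1|\ge\gamma\rho_1/2$ throughout $[S_1,r]$. This exceeds (23), which covers all the other terms.

*Case 2: $S_{i+1}\le t\le S_i$ for some $1\le i\le r$, where $S_{r+1}:=0$.* The $i$th solution has not yet risen. Lemma 5(b), or Lemma 4 if $i=r$, gives $\Delta_i\ge b_i^2/2$. The other terms are bounded as follows.

- For $j<i$, we have $T_j-(i-j)-1\le t\le T_j$. Lemma 5(a) gives $\Delta_j\ge-(C/K)^{2(i-j)}b_i^2$.
- For $j=i+1<r$, Lemma 5(b) and (15) give $\Delta_j\ge-Cj\rho_jb_j^2\ge-Cb_i^2/K$.
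- Every remaining term has $j=r$ or $t\ge T_j$, so it is covered by (23).

Since $b_i\ge1\ge\rho_1$, the sum is at least $(1/2-C/K)b_i^2$, which is positive for large $K$. This proves the claim, and we now fix $K$.

Thus $V(\varepsilon(t^*))>\max_{[0,r]}V(\varepsilon)$. This contradicts (R2) and Lemma 2, so (16) is false.

Since $\tau\le\delta\Theta_*^{-1/2}$ and $\vartheta\delta=C_1r^2\delta^2/\Theta_*$, the failure of (16) implies
$$\rho_r<Ce^{2r}\delta\,\Theta_*^{-1/2}.$$
On the other hand,
$$2^{1-r}\log\rho_r=\log\rho_1-3\sum_{i<r}2^{-i}\log K_i\ge\log(c_1\delta).$$
Consequently,
$$\delta^{2^{r-1}-1}<Ce^{2r}c_1^{-2^{r-1}}\Theta_*^{-1/2}.$$
Taking the root of order $2^{r-1}-1$ gives $\delta\le C\Theta_*^{-1/(2^r-2)}$, with $C$ independent of $r$. This proves (i) and (ii). ∎

**Corollary 2.** *Let $\beta\ge\beta_0$ and $1\le k\le\beta$. On $\mathcal G_\beta$, for every curvature, the true delay margin lies between $c_0/(2\beta)$ and $1/\beta$. For fixed $0<\delta\le c_0/4$, the least horizon with which some quadratic form certifies $\delta/\beta$ is*
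$$\log_2\log\beta+O(1),$$
*where the bounded term may also depend on $\delta$.*

*Proof.* The first statement follows from Corollary 1 and Theorem 2(iii). By Theorem 1, any $r$ with $2^r-2\ge\log_2(2\beta^2)$ suffices. Conversely, Theorem 2(ii) requires $(2^r-2)\log(C/\delta)\ge\log\beta$. ∎

**Remark 3.** Parts (i) and (ii) of Theorem 2 concern a single quadratic function on a worst-case network. They do not limit nonquadratic functions or Lyapunov–Krasovskii functionals. For fixed $k$, we do not claim that the exponent in (ii) is optimal.

## 4 Example

Take $k=1$ on $\mathcal G_\beta$, with $m<l$ and one function for all admissible costs. The results give the following orders as $\beta\to\infty$.

| Bound | Order |
|---|---|
| Formula (13) of [12] | $O(\beta^{-4})$ |
| Best quadratic function, $r=2$ | $\beta^{-2}$ |
| Best quadratic function, $r=3$ | $\beta^{-4/3}$ |
| Best quadratic function, $r=4$ | $\beta^{-8/7}$ |
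| True delay margin | $\beta^{-1}$ |

The obstruction for $r=2$ can be checked by hand on two decoupled stable equations,
$$\dot y_1=-\vartheta y_1,\qquad \dot y_2=-hy_2(t-1),\qquad V=y_1^2+y_2^2,$$
where $0<h\le1/2$ and $0<\vartheta<2h^3/9$. Allow a jump in the initial function for simplicity. Let $(y_1,y_2)=(0,-1)$ on $[0,1)$ and $(y_1,y_2)=(1,-h/3)$ at $t=1$.

On $[1,2]$ we have $y_2=h(t-4/3)$, and $V$ is convex in $t$. Also
$$V(2)=e^{-2\vartheta}+4h^2/9>1+h^2/9=V(1).$$
Hence $V(2)$ is the maximum over $[0,2]$. Nevertheless, the right derivative of $V$ at $t=2$ is $4h^3/9-2\vartheta e^{-2\vartheta}>0$. The proof of Theorem 2 repeats this mechanism across $r$ time scales.

## 5 Conclusion

Under the gain conditions (4), the delay bound of [12] can be raised from order $\beta^{-4}$ to order $\beta^{-1}$ at bounded degree, and the network $\mathcal G_\beta$ admits no larger order. With fixed integral gain and a window of two delay intervals, the best cost-independent quadratic Razumikhin function reaches exactly order $\beta^{-2}$ in the worst case. Longer windows close the gap, and $\log_2\log\beta+O(1)$ intervals are necessary and sufficient. We leave open whether a cost-independent nonquadratic function can attain order $1/\beta$ with a bounded window.

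## References

1. P.-A. Bliman, G. Ferrari-Trecate, Average consensus problems in networks of agents with delayed communications, *Automatica*, 44, 2008; arXiv:math/0503009.
2. R.H. Gielen, M. Lazar, S.V. Raković, Necessary and sufficient Razumikhin-type conditions for stability of delay difference equations, *IEEE Trans. Autom. Control*, 58, 2013.
3. K. Gu, V.L. Kharitonov, J. Chen, *Stability of Time-Delay Systems*, Birkhäuser, 2003.
4. K. Gu, S.-I. Niculescu, Additional dynamics in transformed time-delay systems, *IEEE Trans. Autom. Control*, 45, 2000.
5. J.K. Hale, S.M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.
6. R. Hartshorne, *Algebraic Geometry*, Springer, 1977.
7. T. Hatanaka, N. Chopra, T. Ishizaki, N. Li, Passivity-based distributed optimization with communication delays using PI consensus algorithm, *IEEE Trans. Autom. Control*, 63, 2018; arXiv:1609.04666.
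8. S.S. Kia, J. Cortés, S. Martínez, Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication, *Automatica*, 55, 2015; arXiv:1401.4432.
9. M. Li, G. Chesi, Y. Hong, Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs, arXiv:1905.03468.
10. I.V. Medvedeva, A.P. Zhabko, Synthesis of Razumikhin and Lyapunov–Krasovskii approaches to stability analysis of time-delay systems, *Automatica*, 51, 2015.
11. X. Wang, Y. Hong, H. Ji, Distributed optimization for a class of nonlinear multiagent systems with disturbance rejection, *IEEE Trans. Cybern.*, 46, 2016.
12. X. Xu, Z. Yu, D. Huang, H. Jiang, Distributed optimization for multi-agent systems with communication delays and external disturbances under a directed network, *Nonlinear Anal. Model. Control*, 28(3):412–430, 2023.
13. S. Yang, Q. Liu, J. Wang, Distributed optimization based on a multiagent system in the presence of communication delays, *IEEE Trans. Syst. Man Cybern. Syst.*, 47, 2017.
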